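\documentclass{article}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}

\title{Optimal strategy for any number of cops in the game of Cop v.s.\ Gambler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We determine the value of the game of Cop v.s.\ Gambler for any number of cops. Let $G$ be a connected undirected graph on $n$ vertices and let $1\le k\le n$. Then $k$ cops who choose their starting vertices before learning the gambler's distribution, and who may move in the first round, can catch him in expected time at most $n/k$. No better guarantee is possible, and the strategy can be computed in $O(|E(G)|)$ time. Moreover, the cops need to know very little about the distribution. For $0<\varepsilon\le 1/2$, they achieve expected time at most $(1+\varepsilon)n/k+3/2$ from $O(\varepsilon^{-4}\log(1/\varepsilon))$ samples of it, a number independent of $G$ and $k$.
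\end{abstract}

\section{Introduction}
Komarov and Winkler \cite{kw} introduced a pursuit game in which the fugitive ignores the edges of the graph. We study it with $k$ cops on a connected undirected graph $G$ with $n$ vertices, where $1\le k\le n$. First the cops choose starting vertices, not necessarily distinct. The gambler sees them and fixes a {\it gamble}, a probability distribution $p$ on $V(G)$. In every round, including the first, each cop crosses an edge or stays, while the gambler appears at a fresh sample from $p$. He is caught when he appears on a cop.

The gambler is {\it known} if $p$ is revealed before the first round. He is {\it $t$-observed} \cite{gqst} if the cops are shown only $t$ independent samples from $p$ before the first round, and see nothing more. The {\it value} is the least expected capture time that the cops can guarantee against all gambles. If the cops must stay in the first round, as they must against the observed gambler in \cite{gqst}, our upper bounds on expected time increase by at most $1$.

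The uniform gamble shows that the value is at least $n/k$. For one cop and a known gambler it is exactly $n$ \cite{kw}. Tsai \cite{tsai} showed how to compute that cop's best reply to any given gamble, and \cite{variations} extends his algorithms to $k$ cops by working with all $n^k$ joint positions. Geneson \cite{distributed} proved that the value for $k$ cops is $\Theta(n/k)$ and asked how large it can be. Geneson, Quines, Slettnes and Tsai \cite{gqst} proved the bound $3n/(k+1)+1$, even with one observation, and their argument for paths gives $\lceil n/k\rceil$ against the known gambler. To bring one cop's time down to $(1+o(1))n$ they use $\omega(n^2)$ observations. They also show that, with $o(\sqrt n)$ observations, both of their strategies can take $(3/2-o(1))n$ rounds on a cycle.

These general bounds for $k$ cops come from covering $G$ by connected sectors, one for each cop. A refinement of this method \cite{throttling} bounds the {\it throttling number}, the minimum over $k$ of $k$ plus the value, by $\frac{\sqrt{42}}{2}\sqrt n+O(1)$ for the $1$-observed gambler. However, the sectors cannot always have size near $n/k$. In a spider with $k+1$ equal legs, some sector must contain two whole legs.

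We dispense with fixed sectors and prove the following.
\begin{itemize}
\item Against the known gambler the value is exactly $n/k$, for every connected $G$ and every $k\le n$ (Theorem \ref{thm:known}). This answers Question 1 of \cite{distributed} and determines the throttling number of every connected graph.
\item The same strategy achieves the best possible guarantee on the probability of capture within $h$ rounds, for all $h\ge n/k$ at once (Corollary \ref{cor:horizon}). This answers Question 2 of \cite{gqst} for the known gambler in that range.
\item With $O(\varepsilon^{-4}\log(1/\varepsilon))$ observations the value is at most $(1+\varepsilon)n/k+3/2$ (Theorem \ref{thm:observed}). For one cop on a graph of radius $r$, $t$ observations give $n+1/2+r/t!$ (Theorem \ref{thm:one}). A single observation does not always give $n+o(n)$ (Theorem \ref{thm:lower}).
\end{itemize}
Optimality here refers to the value of the game. Unlike the algorithms of \cite{tsai}, ours need not find the best reply to each non-uniform gamble. We leave open whether a bounded number of observations gives exactly $n/k$.

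\section{Optimal Strategy against the Known Gambler}
Throughout the paper $m=n/k$, which need not be an integer, and $M=\lceil m\rceil$. Fix a rooted spanning tree $H$ of $G$, and let $n_v$ be the number of vertices in the subtree of $v$. The cops start with
$$
k_v=\lfloor n_v/m\rfloor-\sum_{u\text{ a child of }v}\lfloor n_u/m\rfloor
$$
of them at each vertex $v$. These numbers are nonnegative, sum to $k$, and do not depend on $p$.

A {\it schedule} of length $L$ consists of legal moves for the cops in rounds $1,\ldots,L$, together with sets $B_1,\ldots,B_L$ such that every vertex of $B_s$ is occupied in round $s$. To {\it stop at $j$} is to follow the schedule through round $j$ and never move again.

\subsection{$O(|E(G)|)$ Algorithm}
A {\it route} $R$ is a sequence $(v_1,\ldots,v_j)$ of vertices, each a proper descendant of the one before, with a real {\it length} $\ell(R)$ satisfying $j-1<\ell(R)\le m$. It puts {\it load} $1$ on each of $v_1,\ldots,v_{j-1}$ and load $\ell(R)-j+1$ on $v_j$. It is {\it full} if $\ell(R)=m$ and {\it open} otherwise. A route that loses all its vertices disappears.

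The algorithm builds $k$ full routes from the leaves upwards, by letting open routes trade load between their last vertices.

\begin{algorithm}[H]
\begin{algorithmic}
\Procedure{Merge}{$R,R'$}
  \While {$R$ and $R'$ both exist and are open}
    \State {choose one as donor $D$, and call the other $C$}
    \State {$\alpha=\min\{\text{load on the last vertex of }D,\ m-\ell(C)\}$}
    \State {transfer load $\alpha$ from the last vertex of $D$ to that of $C$}
    \State {delete the last vertex of $D$ if its load is now $0$}
  \EndWhile
\EndProcedure
\Procedure{Sweep}{$H,k$}
  \ForAll {$v\in V(H)$, children before parents}
    \State {\textsc{Merge} the routes handed up to $v$ in pairs until at most one is open}
    \If {none is open}
      \State {create the route $(v)$ of length $1$}
    \ElsIf {the open route $R$ has $\ell(R)+1\le m$}
      \State {put $v$ in front of $R$, increasing $\ell(R)$ by $1$}
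    \Else
      \State {create the route $(v)$ of length $1$ and \textsc{Merge} it with $R$}\Comment{$(*)$}
    \EndIf
    \State {{\it launch} at $v$ all routes that became full in this iteration}
    \State {hand the open route, if there is one, up to the parent of $v$}
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

We use two rules for choosing the donor. Under the {\it greedy rule} it is the route whose last vertex has the smaller probability, with ties broken arbitrarily. The {\it random rule} is needed only in Section \ref{sec:observed}, and does not look at $p$. If $\alpha$ and $\alpha'$ are the amounts that $R$ and $R'$ would donate, it picks $R$ with probability $\alpha'/(\alpha+\alpha')$. These transfers adapt the pipage rounding of Ageev and Sviridenko \cite{pipage} and the dependent rounding of Srinivasan \cite{srinivasan}.

The cops follow the resulting routes, and stop at the round given by Lemma \ref{lem:stop} below.

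\subsubsection{Analysis}
\begin{lemma}\label{lem:count}
Under either rule, \textsc{Sweep} runs in $O(n)$ time, launches exactly $k_v$ routes at each $v$, and ends with $k$ vertex-disjoint full routes and no open route.
\end{lemma}
\begin{proof}
Each vertex enters a route once, with load $1$, and transfers preserve the total length. So when $v$ has been processed, the routes formed in its subtree are disjoint and have total length $n_v$. At most one of them is open, so exactly $\lfloor n_v/m\rfloor$ are full. Hence $k_v$ are launched at $v$. At the root the total length is $km$, so no route is open.

Each transfer deletes a vertex or fills a route, so there are at most $n+k$ transfers. With routes stored as doubly linked lists, each takes a constant number of operations.
\end{proof}

Let $x_v$ be the final load on $v$, with $x_v=0$ if $v$ was deleted.

\begin{lemma}\label{lem:load}
Under the greedy rule $\sum_v p_vx_v\ge1$. Under the random rule $\E x_v=1$ for every $v$.
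\end{lemma}
\begin{proof}
Each vertex enters with load $1$. A greedy transfer moves load to a vertex of at least the same probability. In a random transfer, the load on the last vertex of $R$ changes in expectation by
$$
-\alpha\,\frac{\alpha'}{\alpha+\alpha'}+\alpha'\,\frac{\alpha}{\alpha+\alpha'}=0,
$$
and the same holds for $R'$.
\end{proof}

Let $B_s$ consist of the vertices $v_{\min(s,j)}$, one from each final route $(v_1,\ldots,v_j)$. Every route has $j\le M$, so the definition of load gives
\begin{equation}\label{eq:load}
x_v=\sum_{s<M}[v\in B_s]+(m-M+1)\,[v\in B_M],
\end{equation}
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

\begin{lemma}\label{lem:legal}
The cops can occupy $B_s$ in round $s$ for $s=1,\ldots,M$. If $m$ is an integer, then each route is a downward path of $H$ that begins at its launch vertex or at a child of it.
\end{lemma}
\begin{proof}
In line $(*)$ the two routes have total length strictly between $m$ and $m+1$, so one becomes full and the other stays open. Call $v$ {\it parked} if $(v)$ is the one that becomes full. In that case $(v)$ is launched at $v$. In every other case, a route handed up by $v$ begins with $v$.

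By induction, if a route handed up by $v$ begins with $w$, then all vertices on the tree path from $v$ to $w$, except $w$, are parked. Therefore a final route skips only parked vertices, both between its launch vertex and its first vertex and between consecutive vertices. A parked vertex can be skipped only by the route that it handed up, and only once.

Assign to each route a cop starting at its launch vertex, as Lemma \ref{lem:count} allows. In round $s$ she should go to the vertex of her route in $B_s$. If it is her present vertex or a child of it, she does so. Otherwise the way leads through parked vertices $u_1,\ldots,u_i$, each holding the cop of its own route. She moves to $u_1$, the cop on $u_1$ moves to $u_2$, and so on, and the cop on $u_i$ moves to the target. These moves are simultaneous, and the cops exchange routes accordingly. No cop is needed in two such shifts, so all moves are legal.

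If $m$ is an integer then all lengths are integers. Line $(*)$ is then never reached, and no vertex is parked.
\end{proof}

It remains to decide when to stop. The next lemma is essentially the argument of Komarov and Winkler \cite{kw} on a path, here with a fractional last step. It was applied to several cops moving in unison along a path in \cite{gqst}.

\begin{lemma}\label{lem:stop}
Let $q_s=p(B_s)$, and suppose that some $j\le M$ satisfies
\begin{equation}\label{eq:stop}
q_1+\cdots+q_{j-1}+(m-j+1)q_j\ge1.
\end{equation}
For the least such $j$, we have $q_j\ge1/m$, and stopping at $j$ gives expected capture time at most $m$.
\end{lemma}
\begin{proof}
Put $a_s=m-s+1$ and $c_s=1-q_1-\cdots-q_{s-1}$. For $s<j$ we have $a_s>1$ and $a_sq_s<c_s$. Hence $c_{s+1}>0$ and $c_{s+1}/a_{s+1}>c_s/a_s$. So $q_j\ge c_j/a_j\ge c_1/a_1=1/m$.

Let $T_s$ be the expected number of rounds from round $s$ on, given that round $s$ is played. We show $T_s\le a_s/c_s$ by downward induction. First, $T_j=1/q_j\le a_j/c_j$. For $s<j$, dropping the subscript $s$ on $a,c,q$,
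$$
T_s=1+(1-q)T_{s+1}\le1+\frac{(1-q)(a-1)}{c-q}
=\frac ac-\frac{(1-c)(c-aq)}{c(c-q)}\le\frac ac.
$$
Thus $T_1\le m$.
\end{proof}

\begin{theorem}\label{thm:known}
For every connected undirected graph $G$ on $n$ vertices and every $1\le k\le n$, the value for $k$ cops against the known gambler is exactly $n/k$. The starting vertices, and then a deterministic strategy with expected capture time at most $n/k$ against the given gamble, can be computed in $O(|E(G)|)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
Against the uniform gamble each round succeeds with probability at most $k/n$, which gives the lower bound.

For the upper bound run \textsc{Sweep} with the greedy rule. By Lemma \ref{lem:load} and \eqref{eq:load}, inequality \eqref{eq:stop} holds for $j=M$. Lemmas \ref{lem:legal} and \ref{lem:stop} now give expected capture time at most $m$.

Finding $H$ takes $O(|E(G)|)$ time. \textsc{Sweep} takes $O(n)$ time, and the moves and the numbers $q_s$ take $O(kM)=O(n)$.
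\end{proof}

\begin{corollary}\label{cor:horizon}
For every integer $h\ge n/k$, this strategy catches the known gambler within $h$ rounds with probability at least $1-(1-k/n)^h$. No strategy guarantees more.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:stop}, the success probabilities of the first $h$ rounds sum to
$$
q_1+\cdots+q_{j-1}+(h-j+1)q_j\ge1+(h-m)q_j\ge h/m.
$$
By the AM--GM inequality, all these rounds fail with probability at most $(1-1/m)^h$. Against the uniform gamble they all fail with at least this probability.
\end{proof}

The range of $h$ cannot be extended much. Suppose that $n\ge(k+1)(h+1)$. Take $k+1$ disjoint paths on $h+1$ vertices, choose one end of each, and form a connected graph on these ends and the remaining vertices. Some path holds no cop at the start, and a gambler who sits at its free end is safe for $h$ rounds.

\section{Strategy against the Observed Gambler}\label{sec:observed}
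We first give a rule for one cop. It will then serve as the stopping rule for $k$ cops.

\subsection{Algorithm for One Cop}
The Watch-Move-Wait strategy of \cite{gqst} walks to an observed vertex and waits there. We let the target move down the tree for as long as the observations $X_1,\ldots,X_t$ keep descending. The use of a monotone run of samples recalls von Neumann's method for generating exponential variables \cite{neumann}.

\begin{algorithm}[H]
\begin{algorithmic}
\Procedure{Descend}{$H,X_1,\ldots,X_t$}
  \State {$i=1$}
  \While {$i<t$ and $X_{i+1}$ is a proper descendant of $X_i$}
    \State {$i=i+1$}
  \EndWhile
  \State {spend round $1$ at the root, walk down to $Y=X_i$, and stay there}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}
\begin{lemma}\label{lem:descend}
Let $H$ be a rooted tree of height $r$, let $X_1,\ldots,X_t$ be independent samples from a distribution $\pi$ on $V(H)$, and let $0<w\le1$. Suppose that, given the samples and the past, each round spent at $v$ ends the game with probability at least $w\pi_v$. Then the expected duration of \textsc{Descend} is at most
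$$
\frac{e^{1-w}}{w}\left(|V(H)|+\frac12+\frac r{t!}\right).
$$
\end{lemma}
\begin{proof}
Fix $v$. Let $A$ be its set of proper ancestors, and let $c_v$ be the total probability of its proper descendants. Let $e_i$ be the $i$th elementary symmetric polynomial in $(\pi_u)_{u\in A}$, with $e_0=1$. This is the probability that $X_1,\ldots,X_i$ lie in $A$ and strictly descend. Put $\sigma_i=e_0+\cdots+e_i$ and $\sigma_{-1}=0$.

The run ends at $v$ if it arrives there and then either fails to continue or has used all the samples. It ends strictly below $v$ if, after some $i\le t-1$ descending samples in $A\cup\{v\}$, the next sample is a proper descendant of $v$. Therefore
\begin{align*}
\Pr[Y=v]&=\pi_v\big((1-c_v)\sigma_{t-2}+e_{t-1}\big),\\
\Pr[Y\text{ is strictly below }v]&=c_v\big(\sigma_{t-1}+\pi_v\sigma_{t-2}\big).
\end{align*}
In either case the game lasts until the cop reaches $v$ with probability at most $S=\prod_{u\in A}(1-w\pi_u)$. She then spends at most $1/(w\pi_v)$ expected rounds there in the first case, and one round in the second. The first case does not occur if $\pi_v=0$. So the expected number of rounds at $v$ is at most
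$$
\frac Sw\big(\sigma_{t-1}+c_v\pi_v\sigma_{t-2}+c_ve_{t-1}\big)
\le\frac{e^{1-w}}w\big(1+c_v\pi_v+c_ve_{t-1}\big).
$$
Here we used $S\le1$ and $S\sigma_i\le\prod_{u\in A}(1-w\pi_u)(1+\pi_u)\le e^{1-w}$.

Now sum over $v$. The sum $\sum_vc_v\pi_v$ is the probability that $X_2$ is a proper descendant of $X_1$, so it is at most $1/2$. The term $c_ve_{t-1}$ is the probability that $X_1,\ldots,X_{t-1}$ strictly descend within $A$ and $X_t$ is strictly below $v$. For vertices $v$ of equal depth these events are disjoint. Each implies that all $t$ samples strictly descend, which by symmetry has probability at most $1/t!$. Only the depths $0,\ldots,r-1$ contribute, so these terms sum to at most $r/t!$.
\end{proof}

\begin{theorem}\label{thm:one}
On a connected undirected graph with $n$ vertices and radius $r$, one cop catches the $t$-observed gambler, $t\ge1$, in expected time at most $n+1/2+r/t!$.
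\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:descend} with $w=1$ and $\pi=p$ to a breadth-first search tree rooted at a center.
\end{proof}

So the time is $(1+o(1))n$ as soon as $t\to\infty$, however slowly, and $O(\log n/\log\log n)$ observations give $n+1$. One observation is not enough for any strategy.

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ such that, for every large $n$ divisible by $4$, some tree on $n$ vertices has value at least $(1+\gamma)n$ for one cop against the $1$-observed gambler.
\end{theorem}
\begin{proof}
Take a path on $n/2$ vertices, call its ends {\it hubs}, and attach $n/4$ leaves to each hub. Let $\nu$ be the uniform distribution on the $n-2$ other vertices. Suppose that a strategy guarantees $(1+\gamma)n$, where $\gamma=e^{-40}$. It assigns a random infinite walk to each observation. Let $Q$ be this walk when the observation has distribution $\nu$.

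Against the gamble $\nu$, the expected number of rounds played away from the hubs is exactly $n-2$. So at most $\gamma n+2$ expected rounds are played at hubs. For large $n$, the game outlasts $30n$ rounds with probability at least $e^{-31}$ whatever the walk. Hence $Q$ is at a hub in at most $e^{31}(\gamma n+2)$ of its first $30n$ rounds, in expectation. A leaf can be entered only from a hub, so in these rounds $Q$ meets at most $n/4000$ distinct leaves in expectation.

The leaves of one hub are at distance at least $n/4$ from the cop's start. Choose one of them, $z$, uniformly at random. Consider the gamble that picks $z$ with probability $0.9$ and otherwise samples $\nu$. Each round played away from $z$ succeeds with probability at most $0.1/(n-2)$.

If the observation comes from the first part of this mixture, the distance to $z$ forces expected time at least $0.24n$. If it comes from the second part, the cop follows $Q$, which is independent of $z$. With probability at least $0.999$ she misses $z$ for $30n$ rounds, and then the expected time is at least
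$$
\sum_{s=0}^{30n-1}\Big(1-\frac{0.1}{n-2}\Big)^s=\big(10(1-e^{-3})-o(1)\big)n\ge9.5n.
$$
So for some $z$ the expected time is at least $(0.9\cdot0.24+0.1\cdot0.999\cdot9.5)n>1.16n$, a contradiction.
\end{proof}

\subsection{Algorithm for $k$ Cops}
A bounded number of observations says nothing about the territory of most cops. We therefore draw a few schedules without looking at $p$, and use the observations only to choose among them and to stop.

For a schedule let $N_v$ be the number of $s$ with $v\in B_s$, and let its {\it weight} be
$$
W=\sum_sp(B_s)=\sum_vp_vN_v.
$$
Fix an integer $d\ge20$ and put $K=3d^2$. The cops use the starting vertices and the random schedule of Lemma \ref{lem:bounded}(b) below, whose length is $L$ and which always has $N_v\le K$. The bound on $N_v$ is what allows $W$ to be estimated from few observations. Put $J=\lceil4dK\ln d\rceil$.

To {\it patrol}, the cops retrace their steps to their starting vertices. They then repeatedly draw a fresh schedule, follow it, and retrace it.

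\begin{algorithm}[H]
\begin{algorithmic}
\State {draw $J$ independent schedules}
\State {take $t_1=\lceil4Kd^2\ln(Jd^4)\rceil$ observations}
\State {keep the schedule with the largest average $\widehat W$ of $N_X$ over these observations $X$}
\For {$i=1,\ldots,d$}
  \State {take $\lceil10K\ln d\rceil$ new observations $X$, accepting each with probability $N_X/K$}
  \State {if none is accepted, patrol until capture}
  \State {for the first accepted $X$, choose $s_i$ uniformly from $\{s:X\in B_s\}$}
\EndFor
\State {let $Y$ be the target of \textsc{Descend} for $s_1,\ldots,s_d$ on the path $1,\ldots,L$ rooted at $1$}
\State {follow the schedule and stop at $Y$}
\State {if there is no capture within $5dKL$ rounds, patrol until capture}
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}
\begin{lemma}\label{lem:bounded}
There are starting vertices and a random schedule, both independent of $p$, with $\E N_v=1$ for every $v$, and with either one of the following properties.
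\begin{enumerate}
\item[(a)] The length is $M$.
\item[(b)] For a given integer $d\ge20$, the length is a fixed $L\le(1+15/d)m+1$, and always $N_v\le3d^2$ for every $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), attach $kM-n$ dummy leaves to the root of $H$ and run \textsc{Sweep} with the random rule. A cop sent to a dummy leaf stays at the root, and dummy leaves are dropped from the sets $B_s$. By \eqref{eq:load} we have $N_v=x_v$, and Lemma \ref{lem:load} applies.

This also proves (b) when $m\le d^2$. Otherwise put $b=\lfloor m/d^2\rfloor$ and $D=bd$, so that $m/(2d^2)<b\le m/d^2$. We will run \textsc{Sweep} on a tree whose nodes are blocks of at most $b$ vertices.

{\it The blocks.} Call $v$ {\it heavy} if $n_v>D$, and {\it light} otherwise. The heavy vertices form a tree that contains the root and has fewer than $n/D$ leaves. Delete its edges directly below every vertex with two or more heavy children. This leaves fewer than $2n/D$ downward paths. Cut each into consecutive {\it trunks} of $D$ vertices, the last possibly shorter. There are fewer than $3n/D$ trunks.

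Cut each trunk $P$ into consecutive {\it trunk blocks} of $b$ vertices, the last possibly smaller. Each maximal light subtree hanging from $P$ has at most $D$ vertices. List the vertices of these subtrees, one subtree after another, and cut the list in the same way into {\it light blocks}. There are at most $n/b+6n/D$ blocks in all.

A light block contains every subtree that it meets, except possibly two. So $P$ and the subtrees met by the block form a tree on at most $3D+b\le4D$ vertices. A depth-first search from any vertex of $P$ therefore visits the whole block within $8D$ steps.

{\it The tree of blocks.} Contract each trunk block in the tree of heavy vertices. Attach each light block as a leaf to a block of its trunk. Attach fewer than $k$ empty blocks to the root, so that the number of nodes is $km^*$ for an integer $m^*$. Then
$$
1<m^*\le\frac mb+\frac{6m}D+1\le2d^2+12d+1\le3d^2.
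$$
Only the last vertex of a trunk block can have a heavy child outside the block. So a downward path of trunk blocks is also a downward path of $H$.

{\it The schedule.} Run \textsc{Sweep} with the random rule on the tree of blocks. Since $m^*>1$, no route is launched at a leaf, so every launch node is a trunk block. For each route launched at $Z$, a cop starts at the top vertex of $Z$. By Lemma \ref{lem:count}, these starting vertices do not depend on the random choices.

By Lemma \ref{lem:legal}, her route $(Z_1,\ldots,Z_j)$ is a downward path beginning at $Z$ or at a child of $Z$. The nodes $Z_1,\ldots,Z_{j-1}$ are not leaves, so they are trunk blocks. She walks down through $Z$ if $Z\ne Z_1$, and then through $Z_1,\ldots,Z_{j-1}$, in at most $jb$ rounds. Next she visits all of $Z_j$ in at most $8D$ steps, pausing for $m^*-j+1$ extra rounds at each of its vertices. After that she waits. The number of rounds needed is at most
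$$
L=bm^*+b+8D\le m+\frac{6m}d+2b+8D\le\Big(1+\frac{15}d\Big)m.
$$
Put a vertex in $B_s$ if in round $s$ a cop is pausing on it, or is walking through it as a vertex of her own $Z_1,\ldots,Z_{j-1}$. Different routes have disjoint blocks, so $N_v$ equals the load on the block of $v$. This load has mean $1$ and is at most $m^*$.
\end{proof}

\begin{theorem}\label{thm:observed}
For every $0<\varepsilon\le1/2$ there is a $t=O(\varepsilon^{-4}\log(1/\varepsilon))$ such that, on every connected undirected graph with $n$ vertices and for every $1\le k\le n$, $k$ cops catch the $t$-observed gambler in expected time at most $(1+\varepsilon)n/k+3/2$.
\end{theorem}
\begin{proof}
The algorithm uses $O(d^4\log d)$ observations. Put $\delta=1/d$ and $w=1-3\delta$. A random schedule has $0\le W\le K$ and $\E W=1$.

{\it The patrol.} Following a fresh schedule succeeds with probability at least
$$
\E(1-e^{-W})\ge\frac{1-e^{-K}}K\,\E W\ge\frac1{2K},
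$$
by concavity. So a patrol lasts at most $L+2K\cdot2L\le5KL$ expected rounds.

{\it The choice of schedule.} From $1=\E W\le1-\delta+K\Pr[W\ge1-\delta]$ we get $\Pr[W\ge1-\delta]\ge\delta/K$. So, except with probability $e^{-J\delta/K}\le d^{-4}$, one of the $J$ schedules has $W\ge1-\delta$.

For a fixed schedule, $\widehat W$ is an average of $t_1$ independent variables in $[0,K]$ with mean $W$. The multiplicative Chernoff bounds give
\begin{align*}
\Pr[\widehat W\le1-2\delta]&\le e^{-\delta^2t_1(1-\delta)/(2K)}&&\text{if }W\ge1-\delta,\\
\Pr[\widehat W\ge1-2\delta]&\le e^{-\delta^2t_1w/(3K)}&&\text{if }W\le w.
\end{align*}
Both bounds are at most $e^{-\delta^2t_1/(4K)}\le1/(Jd^4)$. By a union bound, the schedule kept has $W>w$, except with probability $2d^{-4}$ in total.

{\it The stopping round.} Fix a schedule with $W>w$. Each new observation is accepted with probability $W/K\ge1/(2K)$. So all $d$ iterations accept an observation, except with probability $d\cdot d^{-5}=d^{-4}$. Call the preparation {\it good} if $W>w$ and all iterations accept.

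An observation is accepted and turned into the index $s$ with probability
$$
\sum_{v\in B_s}p_v\cdot\frac{N_v}K\cdot\frac1{N_v}=\frac{p(B_s)}K.
$$
So, given the schedule and a good preparation, $s_1,\ldots,s_d$ are independent with distribution $\pi_s=p(B_s)/W$. A round spent on $B_s$ succeeds with probability at least $W\pi_s\ge w\pi_s$. Let $T'$ be the capture time if the last line of the algorithm is omitted. Lemma \ref{lem:descend} gives
$$
\E[T'\mid\text{good}]\le\frac{e^{3\delta}}{1-3\delta}\Big(L+\frac12+\frac L{d!}\Big).
$$

{\it The total.} Given a good preparation, Markov's inequality shows that the patrol starts with probability at most $\E[T'\mid\text{good}]/(5dKL)$. It therefore increases the bound above by a factor of at most $1+\delta$. Otherwise the expected time is at most $5dKL+5KL\le18d^3L$, and this case has probability at most $3d^{-4}$.

The expected capture time is thus at most $(1+O(\delta))(L+1/2)$. Since $m\ge1$, this is at most $(1+O(\delta))m+3/2$, with an absolute implied constant. Take $d=\lceil C/\varepsilon\rceil$ for a large enough absolute constant $C$.
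\end{proof}

\begin{corollary}
Let $G$ be a connected undirected graph on $n$ vertices. Its throttling number is
\begin{enumerate}
\item[(a)] exactly $\min_{1\le k\le n}(k+n/k)$ for the known gambler, which lies between $2\sqrt n$ and $2\sqrt n+1/\sqrt n$;
\item[(b)] at most $(2+\varepsilon)\sqrt n+5/2$ for the $t$-observed gambler, with $\varepsilon$ and $t$ as in Theorem \ref{thm:observed};
\item[(c)] at most $2\sqrt{2n}+O(1)$ for the $1$-observed gambler.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem \ref{thm:known}, since more than $n$ cops do not help and $k+n/k=2\sqrt n+(k-\sqrt n)^2/k$. Part (b) is Theorem \ref{thm:observed} with $k=\lceil\sqrt n\rceil$.

For (c), let $\mu$ be the distribution of the schedule $\omega$ in Lemma \ref{lem:bounded}(a). On observing $v$, the cops choose a pair $(\omega,s)$ with probability $\mu(\omega)\,[v\in B_s(\omega)]$. These numbers sum to $\E N_v=1$. The cops follow $\omega$ and stop at $s$.

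Overall, the pair $(\omega,s)$ is chosen with probability $\mu(\omega)\,p(B_s(\omega))$. It gives expected time at most $M-1+1/p(B_s(\omega))$. Summing over the pairs of positive probability gives at most $2M-1$. Now take $k=\min(n,\lceil\sqrt{2n}\rceil)$.
\end{proof}

\end{document}
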